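# Optimal control for an elliptic system with convex control constraints: regularity that is uniform in the control cost

Claude

*Autonomous unpublished manuscript*

Tracking problems for strongly elliptic systems in at most three space dimensions are considered, with piecewise smooth data and controls in a compact convex set $K\subset\mathbb R^l$. If $K$ is tame (for instance, semialgebraic), or if $l=2$, the optimal control is bounded in $H^s$ for some nonexplicit $s>0$, uniformly in the cost parameter $\alpha\in[0,1]$. In the planar case $s$ does not depend on $K$. Algebraic error estimates for the control follow, with no source condition and no assumption on the adjoint state. Both conclusions fail for a convex set in $\mathbb R^3$.

*Keywords:* optimal control problem; vector-valued control constraints; bang-bang and singular controls; Tikhonov regularization; fractional regularity.

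## 1. Introduction

Optimal control problems with pointwise constraints are usually analysed with a quadratic control cost of weight $\alpha>0$. The optimal control is then a Lipschitz function of the adjoint state. Its regularity, the error estimates and the convergence of Newton methods all rest on this fact. Since the Lipschitz constant is $1/\alpha$, these arguments break down as $\alpha\to0$, which is the regime of accurate tracking.

For scalar controls with bounds, this limit has been studied under hypotheses on the unknown solution at $\alpha=0$. Deckelnick & Hinze (2012) assume that its adjoint state satisfies $\operatorname{meas}\{|p_0|\le\varepsilon\}\le C\varepsilon^\kappa$, which forces the control to be bang-bang. Wachsmuth & Wachsmuth (2011) impose this on part of the domain and a source condition on the rest; see also Pörner & Wachsmuth (2016) and von Daniels (2018). Domínguez Corella *et al.* (2022) use growth conditions instead. In the absence of such hypotheses, the general theory gives convergence of the controls with no rate (von Daniels, 2018, Theorem 6).

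For vector-valued controls, Kunisch & Lu (2013) treat a convex polygon and fixed $\alpha>0$. They prove local superlinear convergence of the semismooth Newton method and $W^{1,p}$ regularity of the control. Clason *et al.* (2018) consider polyhedral control costs. At $\alpha=0$ the geometry of the constraint becomes essential. The control may be singular on any face or move along curved parts of the boundary, and the system couples these regimes. Already for a triangle and one space variable, switching points can accumulate chaotically (Zelikin *et al.*, 2017).

Here we ask for which constraint sets smooth data alone make the control regular, uniformly in $\alpha$. Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded domain, let $\tilde\Omega\subset\Omega$ be open, and let $\mathcal B$ denote extension by zero from $\tilde\Omega$. The operator
$$\Lambda y=-\sum_{i,k}\partial_i(A_{ik}\partial_ky)+\sum_iA_i\partial_iy+A_0y$$
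has bounded $l\times l$ matrix coefficients and satisfies $\langle\Lambda y,y\rangle\ge\eta\|y\|_{H^1}^2$ on $H^1_0(\Omega,\mathbb R^l)$, with $\eta>0$. It may be nonsymmetric and coupled in its principal part. We set $T=\Lambda^{-1}\mathcal B$. Let $y_d\in L^2(\Omega,\mathbb R^l)$, let $K\subset\{v\in\mathbb R^l:|v|\le R\}$ be nonempty, compact and convex, and let $j:K\to\mathbb R$ be convex and continuous.

**PROBLEM 1.1** For $\alpha\in[0,1]$,
$$\min\ \frac12\|Tu-y_d\|^2+\frac\alpha2\|u\|^2+\int_{\tilde\Omega}j(u)\,dx\quad\text{subject to } u(x)\in K\ \text{ a.e. in }\tilde\Omega .$$

The data are piecewise smooth in the following sense, which is assumed throughout.

**ASSUMPTION 1.2** There are $\beta\in(0,\frac12)$ and an open set $\omega\subset\tilde\Omega$ of full measure such that

1. $|\{x\in\omega:\operatorname{dist}(x,\partial\omega)<t\}|\le Ct^\beta$ for $t>0$;
2. the coefficients of $\Lambda$ are smooth in $\omega$, with bounded derivatives of each order;
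3. the distribution $f=\Lambda y_d$ on $\omega$ belongs to the Sobolev–Slobodeckij space $H^\beta(\omega,\mathbb R^l)$.

This allows the coefficients and $y_d$ to jump between finitely many Lipschitz subdomains.

**DEFINITION 1.3** A set is *tame* if it is definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$ (van den Dries & Miller, 1994). A function is tame if its graph is tame. A family of sets or functions is tame if it is tame jointly in the variables and the finitely many real parameters.

Semialgebraic sets, compact subanalytic sets, $\exp$ and $\log$ are tame. Thus $K$ may be a polytope, a ball of a $q$-norm or a compact spectrahedron, and $j$ may be a sparsity, multibang or entropy cost. We consider two cases:

* **(T)** $l$ is arbitrary, and $K$ and $j$ are tame;
* **(P)** $l=2$, $K$ is arbitrary, and $j=0$.

The main result, Theorem 4.2, states that in either case the optimal controls satisfy
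$$\|u_\alpha\|_{H^s}\le C,\qquad\|u_\alpha-u_0\|\le C\alpha^s\qquad(0\le\alpha\le1)\tag{1.1}$$
for some $s>0$. In case (P), $s$ is independent of $K$, and $C$ depends on $K$ only through $R$. For polygons, neither depends on the angles or on the number of sides. Theorem 6.1 shows that $l=2$ is the largest dimension in which arbitrary convex sets are allowed. The exponent is obtained by compactness, and we do not determine its best value.

The proof shows that the distance of $p_0$ from quartic polynomials decays on average over small cubes. Excess decay by blow-up is classical (Giaquinta, 1983). The difficulty here is that the subtracted polynomials are unbounded, and that the rescaled controls need not converge even as measures. We show that, off a set of dimension at most $d-1$, every blow-up limit takes values in a smooth field of affine spaces and solves an elliptic system with measure data along that field. Tameness has previously been used to verify semismoothness (Bolte *et al.*, 2009); here it supplies smooth test functions.

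Section 2 derives a fourth-order equation for the adjoint state. Section 3 contains the decay estimate, and Section 4 the proof of (1.1). In Section 5 we obtain an $\alpha$-independent error bound for a semismooth Newton algorithm. Section 6 gives the counterexample.

The $L^2$ norm and inner product are written $\|\cdot\|$ and $(\cdot,\cdot)$, and controls are extended by zero to $\mathbb R^d$. A cube $Q$ has side $r_Q$ and concentric dilates $3Q$ and $5Q$. Partitions are understood up to null sets. A measure is a locally finite signed or vector measure. The constant $C$ may change from line to line.

## 2. Optimality system

Define the convex function
$$\sigma_\alpha(\xi)=\max_{v\in K}\Big\{\xi\cdot v-j(v)-\frac\alpha2|v|^2\Big\},\qquad\xi\in\mathbb R^l .$$
For $\alpha>0$ its gradient is Lipschitz continuous with constant $1/\alpha$. For $j=0$, $\sigma_0$ is the support function of $K$.

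**THEOREM 2.1** Problem 1.1 has a unique solution $u_\alpha$. It is characterized by the existence of $y_\alpha,p_\alpha\in H^1_0(\Omega,\mathbb R^l)$ with
$$\Lambda y_\alpha=\mathcal Bu_\alpha,\qquad\Lambda^*p_\alpha=y_d-y_\alpha,\qquad u_\alpha\in\partial\sigma_\alpha(p_\alpha)\ \text{ a.e. in }\tilde\Omega.\tag{2.1}$$
Moreover, $\|p_\alpha\|_{H^1}\le C$ independently of $\alpha$.

*Proof.* The admissible set is weakly compact. The functional is weakly lower semicontinuous, and it is strictly convex because $T$ is injective. The necessary and sufficient optimality condition is
$$(\alpha u_\alpha-p_\alpha,v-u_\alpha)+\int_{\tilde\Omega}\big(j(v)-j(u_\alpha)\big)\ge0\quad\text{for all admissible }v.\tag{2.2}$$
Its pointwise form is the inclusion in (2.1). The bound follows from $|u_\alpha|\le R$ and coercivity. □

For $\lambda>0$, let $\mathcal L_\lambda$ be the compact set of operators $L=\sum_{|\nu|=4}a_\nu\partial^\nu$ whose constant matrices $a_\nu$ have spectral norm at most $1/\lambda$ and satisfy
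$$\sum_{|\nu|=4}\xi^\nu\,z\cdot a_\nu z\ge\lambda|\xi|^4|z|^2\qquad(\xi\in\mathbb R^d,\ z\in\mathbb R^l).$$

**LEMMA 2.2** We have
$$\Lambda\Lambda^*p_\alpha+u_\alpha=f\quad\text{in }\omega.\tag{2.3}$$
There is $\lambda>0$ such that the principal part of $\Lambda\Lambda^*$, frozen at any point of $\omega$, lies in $\mathcal L_\lambda$. If $5Q\subset\omega$ and $r_Q\le1$, then $\|p_\alpha\|_{H^4(3Q)}\le Cr_Q^{-4}$.

*Proof.* Applying $\Lambda$ to the adjoint equation gives (2.3). Coercivity implies the Legendre–Hadamard condition $z\cdot Az\ge\eta|\xi|^2|z|^2$ for $A=\sum A_{ik}(x)\xi_i\xi_k$. The principal symbol of $\Lambda\Lambda^*$ is $AA^{\mathrm T}$, and $|A^{\mathrm T}z|^2\ge\eta^2|\xi|^4|z|^2$. The last assertion is the rescaled interior $L^2$ estimate for (2.3). □

We also need the following Caccioppoli inequality.

**LEMMA 2.3** Let $B$ be a ball, $\zeta\in C_c^\infty(B)$, $L\in\mathcal L_\lambda$ and $q\in H^4(B,\mathbb R^l)$. Then
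$$\frac\lambda2\|D^2(\zeta^2q)\|^2\le\int\zeta^4Lq\cdot q+C(\zeta,\lambda)\|q\|^2 .$$

*Proof.* Set $z=\zeta^2q$ and $h=|\zeta||\nabla q|+|q|$. Then $\zeta^2D^2q=D^2z+O(h)$ and $D^2(\zeta^4q)=\zeta^2(D^2z+O(h))$. Two integrations by parts and Plancherel's theorem give
$$\int\zeta^4Lq\cdot q\ge\lambda\|D^2z\|^2-C\|h\|\big(\|D^2z\|+\|h\|\big).$$
From $\|\zeta\nabla q\|^2=-\int q\cdot(\zeta^2\Delta q+2\zeta\nabla\zeta\cdot\nabla q)$ we obtain $\|h\|^2\le C\|q\|(\|D^2z\|+\|q\|)$. Young's inequality completes the proof. □

## 3. Decay of the excess

Fix $\gamma=1/5$, and let $\mathcal P$ denote the $\mathbb R^l$-valued polynomials of degree at most four. Set
$$E(w,Q)=r_Q^{-4}\min_{P\in\mathcal P}\|w-P\|_{L^\infty(3Q)},\qquad\operatorname{osc}(g,Q)=\min_{c\in\mathbb R^l}\frac1{|3Q|}\int_{3Q}|g-c| .$$
The excess $E(\cdot,Q)$ is a seminorm, and
$$E(w,Q)\le r_Q^{-4}\sup_{3Q}|w|,\qquad E(w,Q)\le Cr_Q\sup_{3Q}|D^5w|.\tag{3.1}$$
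A continuous function $w$ on an open set is called *decaying* if, for every compact subset $S$,
$$\sum_{Q\text{ dyadic},\ r_Q=r,\ Q\cap S\ne\emptyset}|Q|\,E(w,Q)^\gamma\to0\qquad\text{as }r\to0 .$$
This property is local, is preserved under sums, and holds for smooth functions.

**LEMMA 3.1** Let $B$ be a ball, $L\in\mathcal L_\lambda$ and $a\in C^\infty(B,\mathbb R^l)$. Let $W\in C^\infty(B,\mathbb R^{l\times k})$ have rank $k$ everywhere, where $0\le k\le l$. Suppose that $w$ is continuous, that $w(x)\in a(x)+\operatorname{range}W(x)$ on $B$, and that $W^{\mathrm T}Lw$ is a measure. Then $w$ is decaying.

*Proof.* The case $k=0$ is clear. Otherwise write $w=a+Wv$. The operator $v\mapsto W^{\mathrm T}L(Wv)$ is elliptic of order four with smooth coefficients, and it maps $v$ to a measure. By the parametrix construction (Taylor, 1981, Chapter III), locally $w$ is the sum of a smooth function and $\mathcal K\mu$. Here $\mu$ is a compactly supported measure, and $\mathcal K$ is a pseudodifferential operator with symbol in $S^{-4}_{1,0}$.

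The dyadic decomposition of the symbol (Stein, 1993, Chapter VI, §4) writes the kernel of $\mathcal K$ as $\sum_{m\ge0}\Gamma_m$, where
$$|D_x^i\Gamma_m(x,x')|\le C_i2^{m(d-4+i)}(1+2^m|x-x'|)^{-d-1}.$$
Summation over the dyadic cubes of side $r$ gives
$$\sum_Q|Q|\sup_{3Q}|D_x^i\Gamma_m(\cdot,x')|\le C_i2^{m(i-4)}\max(1,2^mr)^d .$$
Use the second bound of (3.1) when $2^mr\le1$, and the first otherwise. Since $d<4$,
$$\sum_Q|Q|E(\mathcal K\mu,Q)\le C\|\mu\|_{\mathcal M}\Big(\sum_{2^mr\le1}2^mr+\sum_{2^mr>1}(2^mr)^{d-4}\Big)\le C\|\mu\|_{\mathcal M},$$
where $\|\cdot\|_{\mathcal M}$ is the total variation. By Hölder's inequality, any collection of these cubes with total volume $\tau$ satisfies
$$\sum|Q|E(\mathcal K\mu,Q)^\gamma\le C\tau^{1-\gamma}\|\mu\|_{\mathcal M}^\gamma.\tag{3.2}$$

Given $\varepsilon>0$, the Lebesgue decomposition yields $\mu=\mu_1+\mu_2$, where $\|\mu_2\|_{\mathcal M}<\varepsilon$ and $\mu_1$ is smooth off a compact null set $F$. By (3.2), $\mu_2$ contributes at most $C\varepsilon^\gamma$ on a given compact set. Again by (3.2), for small $r$ the contribution of $\mu_1$ on a sufficiently small neighbourhood of $F$ is at most $\varepsilon$. Off $F$ the function $\mathcal K\mu_1$ is smooth, so the remaining contribution tends to zero with $r$. □

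We use the following facts on tame sets. For (D1) and (D2) see van den Dries & Miller (1994, 1996). For (D3) see Lion & Speissegger (2004) and van den Dries (2005).

* **(D1)** Sets defined from tame sets by first-order formulas are tame.
* **(D2)** A tame set is a finite union of smooth manifolds, and its closure has the same dimension. A tame function on an open subset of $\mathbb R^m$ is $C^\infty$ off a relatively closed tame set of dimension less than $m$. If a tame subset of $\mathbb R^d\times\mathbb R^l$ has dimension less than $d+l$, its fibres are nowhere dense in $\mathbb R^l$, except over a tame set of dimension less than $d$.
* **(D3)** A Hausdorff limit of uniformly bounded compact members of a tame family is tame. If these members have dimension at most $k$, so does the limit.

The derivative bound in the next proof is the device familiar from the Yomdin–Gromov lemma (Gromov, 1987).

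**LEMMA 3.2** Let $O\subset\mathbb R^m$ be open and tame, and let $z_n:O\to\mathbb R^l$ be uniformly bounded members of a tame family. Then there are a relatively closed tame set $Z'\subset O$ of dimension less than $m$ and a tame function $z\in C^\infty(O\setminus Z',\mathbb R^l)$ such that, along a subsequence, $z_n\to z$ in $C^4$ on each closed ball in $O\setminus Z'$.

*Proof.* After a smooth semialgebraic change of variables, $O$ is bounded. Consider the points of $O$ near which $z_n$ is $C^6$ and each partial derivative of order at most six of each component has constant sign ($+$, $-$ or $0$). Let $Z_n$ be the complement of this set in $\overline O$. By (D1) and (D2), the $Z_n$ are compact members of a tame family and have dimension less than $m$.

Along a subsequence, both the $Z_n$ and the closures of the graphs of $z_n$ converge in the Hausdorff metric. By (D3) the limits are tame, and the limit $Z'$ of the $Z_n$ has dimension less than $m$.

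A closed cube in $O\setminus Z'$ misses $Z_n$ for large $n$. On that cube, each partial derivative $\phi$ of order at most four of a component of $z_n$ is convex or concave along coordinate lines. Hence $|\partial_i\phi|\le2\sup|\phi|/\delta$ at distance $\delta$ from the boundary of the cube. By induction, $z_n$ is locally bounded in $C^5$ on $O\setminus Z'$. It therefore converges locally in $C^4$ to a function $z$, whose graph is the part of the limit of the graphs over $O\setminus Z'$. Thus $z$ is tame, and by (D2) we can enlarge $Z'$ to make it smooth. □

For the rest of this section, $\mathcal S$ is either

* a tame family of convex functions $\mathbb R^l\to\mathbb R$ (case (T)), or
* the family of support functions of all nonempty compact convex subsets of $\mathbb R^2$ (case (P)).

We may assume that $\mathcal S$ is invariant under $\sigma\mapsto a\sigma(b\,\cdot)+\langle c,\cdot\rangle$ for $a,b>0$ and $c\in\mathbb R^l$. In case (T) this only adds parameters, and in case (P) it already holds.

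Let $V=(-1,2)^d$. A *blow-up sequence* consists of $L_n\in\mathcal L_\lambda$, $\sigma_n\in\mathcal S$, $P_n\in\mathcal P$, $w_n\in H^4(V,\mathbb R^l)$ and $u_n,g_n\in L^2(V,\mathbb R^l)$ such that, with $p_n=P_n+w_n$,
$$|w_n|\le1,\qquad\|g_n\|_{L^1(V)}\le3^d,\qquad L_nw_n+u_n=g_n,\qquad u_n\in\partial\sigma_n(p_n)\ \text{ a.e.}\tag{3.3}$$
We also require that $L_n\to L$, that $w_n\to w$ weakly\* in $L^\infty$, and that $g_n\to g$ weakly\* as measures. No bound on $P_n$ is assumed. By (3.3), $u_n\to g-Lw$ in distributions, and
$$\Big|\int u_n\cdot\phi\Big|\le C\|\phi\|_{C^4}\qquad\text{for }\phi\in C^4_c(V,\mathbb R^l).\tag{3.4}$$
An open ball $B\subset V$ is called *good* if $w_n\to w$ locally uniformly in $B$ and $w$ is decaying in $B$.

**LEMMA 3.3** Consider a blow-up sequence and a ball $B\subset V$. Let $z_n\to z$ in $C^4(\overline B,\mathbb R^l)$, with $z$ smooth.

1. If $u_n\cdot z_n$ is bounded in $L^1_{\rm loc}(B)$, then $z\cdot Lw$ is a measure on $B$. This boundedness holds whenever $u_n\cdot z_n\le C$ a.e. in $B$.
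2. If $u_n\cdot(w_n-z_n)\ge-C$ a.e. in $B$, then $w_n\to w$ locally uniformly in $B$, and $u_n\cdot(w_n-z_n)$ is bounded in $L^1_{\rm loc}(B)$.
3. If $u_n$ is bounded in $L^1_{\rm loc}(B)$, then $B$ is good.

*Proof.* By (3.4), $u_n\cdot z_n\to z\cdot(g-Lw)$ in distributions. Nonnegative functions that converge in distributions are bounded in $L^1_{\rm loc}$. These two observations give part 1.

For part 2, (3.3) and (3.4) yield, for $\zeta\in C_c^\infty(B)$,
$$\int\zeta^4u_n\cdot(w_n-z_n)+\int\zeta^4L_nw_n\cdot w_n=\int\zeta^4(g_n\cdot w_n-u_n\cdot z_n)\le C.$$
Lemma 2.3 now bounds both the first integral and $\|D^2(\zeta^2w_n)\|$. For $d\le3$, $H^2$ embeds compactly into the continuous functions on a ball, and part 2 follows.

In part 3, $L_nw_n$ is bounded in $L^1_{\rm loc}$. Lemma 2.3 again gives locally uniform convergence, and Lemma 3.1 applies with $W=I$. □

The next two lemmas are the core of the argument.

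**LEMMA 3.4** In case (T), every blow-up sequence has a subsequence with the following property. There is a compact set $Z$ of Hausdorff dimension at most $d-1$ such that each point of $V\setminus Z$ lies in a good ball.

*Proof. Step 1: test functions.* For $x\in V$ and $c\in\mathbb R^l$, define
$$z_n(x,c)=\operatorname*{argmin}_{|z|\le1}\Big\{\sigma_n(P_n(x)+z)+\frac12|z|^2-c\cdot z\Big\}.$$
By (D1) these functions belong to a tame family, with the coefficients of $P_n$ among the parameters. Lemma 3.2 provides a subsequence, a set $Z'\subset V\times\mathbb R^l$ and a smooth tame limit $z(x,c)$.

Set $C_x=\{c:(x,c)\notin Z'\}$, and let $A(x)$ be the affine hull of $\{z(x,c):c\in C_x\}$. The integer-valued function $\dim A(x)$ is tame. By (D2) there is a compact tame set $Z$ of dimension less than $d$ such that, on $V\setminus Z$, the set $C_x$ is dense and $\dim A(x)$ is locally constant.

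Let $x_0\in V\setminus Z$ and $k=\dim A(x_0)$. Choose $c_0,\dots,c_k\in C_{x_0}$ such that the points $z(x_0,c_i)$ are affinely independent. On a small ball $B$ about $x_0$ we then have $z_n(\cdot,c_i)\to z(\cdot,c_i)$ in $C^4(\overline B)$, and
$$A(x)=a(x)+\operatorname{range}W(x).$$
Here $a=z(\cdot,c_0)$, and $W$ has the independent columns $z(\cdot,c_i)-a$, $1\le i\le k$.

*Step 2: the equation along $A$.* The subgradient inequality, followed by comparison of $z_n(x,c)$ with the competitor $w_n(x)$, gives for a.e. $x$ and every $c$
$$u_n\cdot\big(w_n-z_n(\cdot,c)\big)\ge\sigma_n(p_n)-\sigma_n\big(P_n+z_n(\cdot,c)\big)\ge c\cdot\big(w_n-z_n(\cdot,c)\big)-\tfrac12.\tag{3.5}$$
The right-hand side is at least $-2|c|-\frac12$, so Lemma 3.3(2) applies for each $c_i$. Hence $w_n\to w$ locally uniformly in $B$, and $u_n\cdot(w_n-z_n(\cdot,c_i))$ is bounded in $L^1_{\rm loc}(B)$. By subtraction, so is $u_n\cdot(z_n(\cdot,c_i)-z_n(\cdot,c_0))$. Lemma 3.3(1) shows that $W^{\mathrm T}Lw$ is a measure.

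*Step 3: the limit lies in $A$.* Minimality of $z_n(x,c_0)$ implies
$$\sigma_n(P_n+z_n(\cdot,c))\ge\sigma_n(P_n+z_n(\cdot,c_0))-\tfrac12-2|c_0| .$$
Combine this with the second inequality of (3.5) for $c$ and the first for $c_0$. We obtain
$$c\cdot\big(w_n-z_n(\cdot,c)\big)\le u_n\cdot\big(w_n-z_n(\cdot,c_0)\big)+1+2|c_0| .$$
By Fatou's lemma, the right-hand side has a finite lower limit $M(x)$ for a.e. $x\in B$. For such $x$,
$$c\cdot(w(x)-z(x,c))\le M(x)\qquad\text{for all }c\in C_x .$$
Let $e=w(x)-\operatorname{Proj}_{A(x)}w(x)$, so that $e\cdot(w(x)-z(x,c))=|e|^2$. For $t>0$, choose $c\in C_x$ with $|c-te|\le1$. Then $t|e|^2-2\le M(x)$, and letting $t\to\infty$ gives $e=0$. By continuity, $w(x)\in A(x)$ throughout $B$. Lemma 3.1 shows that $B$ is good. □

**LEMMA 3.5** The conclusion of Lemma 3.4 also holds in case (P).

*Proof.* Here $u_n(x)$ maximizes $v\mapsto p_n(x)\cdot v$ over a set that does not depend on $x$. After discarding a null set, we therefore have
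$$(u_n(x)-u_n(x'))\cdot p_n(x)\ge0\qquad\text{for all }x,x'.\tag{3.6}$$
Apply rotations of $\mathbb R^2$, convergent along a subsequence, that make the components $P_{n,1},P_{n,2}$ orthogonal in $L^2(V)$, with norms $m_n\le M_n$. This preserves the definitions of a blow-up sequence and of a good ball. Passing to a further subsequence, we distinguish two cases.

*Case 1: $P_n\to P$.* Take $Z=\emptyset$ and any ball $B\subset V$. Average (3.6) in $x'$ against a fixed smooth probability density with compact support. By (3.4) this gives $u_n\cdot p_n\ge-C$. Lemma 3.3(2), with $z_n=-P_n$, shows that $p_n\to p=P+w$ locally uniformly and that $u_n\cdot p_n$ is bounded in $L^1_{\rm loc}(B)$.

Let $X$ be the linear space of all $\xi\in\mathbb R^2$ for which $\xi\cdot Lw$ is a measure on $B$. For a.e. $x$, Fatou's lemma gives a subsequence along which $u_n(x)\cdot p_n(x)$ is bounded. By (3.6), the functions $u_n(\cdot)\cdot p_n(x)$ are then bounded above, so $p(x)\in X$ by Lemma 3.3(1). Thus $w\in-P+X$ on $B$, and Lemma 3.1 shows that $B$ is good.

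*Case 2: $M_n\to\infty$.* We may assume that $P_{n,2}/M_n\to b\ne0$, that $P_{n,1}/(1+m_n)\to b_1$, and that $m_n\to m\in[0,\infty]$. Let $Z=\{b=0\}\cap\overline V$, and let $B$ be a ball with $\overline B\subset V\setminus Z$. After a simultaneous change of the signs of $p_n$, $u_n$ and $g_n$, we may assume that $b>0$ on $\overline B$. Set
$$\kappa_n=\frac{1+m_n}{M_n},\qquad\theta_n=\frac{p_{n,1}}{\kappa_np_{n,2}} .$$
For large $n$ these are uniformly bounded on $B$, and $p_n=p_{n,2}(\kappa_n\theta_n,1)$. With $\delta=u_n(x)-u_n(x')$, inequality (3.6) gives $\kappa_n\theta_n(x)\delta_1+\delta_2\ge0\ge\kappa_n\theta_n(x')\delta_1+\delta_2$. Consequently,
$$(\theta_n(x)-\theta_n(x'))\,\delta_1\ge0,\qquad|\delta_2|\le C|\delta_1|.\tag{3.7}$$

We claim that $B$ is good if $\theta_n$ converges locally uniformly to a nonconstant function $\theta$. Given $x_0\in B$, choose $x_1\in B$ with $\theta(x_1)\ne\theta(x_0)$. If $\theta(x_1)>\theta(x_0)$, then (3.7) gives $u_{n,1}(x)\le u_{n,1}(x')$ for $x$ near $x_0$, $x'$ near $x_1$ and large $n$. Averaging in $x'$ and using (3.4), we find that $u_{n,1}$ is bounded above near $x_0$. In the opposite case it is bounded below. By Lemma 3.3(1), $u_{n,1}$ is bounded in $L^1_{\rm loc}(B)$. Averaging the second inequality of (3.7) in $x'$ gives the same for $u_{n,2}$. The claim follows from Lemma 3.3(3).

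If $m=\infty$, then $\theta_n\to b_1/b$ uniformly. The polynomials $b_1$ and $b$ are orthonormal, so the claim applies.

It remains to treat $m<\infty$, where $\kappa_n\to0$. Fix a nonzero $\zeta\in C_c^\infty(B)$. By (3.4) and Lemma 2.3,
$$\int\zeta^4u_n\cdot p_n=\int\zeta^4u_n\cdot P_n+\int\zeta^4(g_n-L_nw_n)\cdot w_n\le CM_n .$$
Hence $u_n(x_n)\cdot p_n(x_n)\le CM_n$ at some $x_n\in B$. The vectors $\xi_n=(\kappa_n\theta_n(x_n),1)$ tend to $e_2$, and (3.6) gives $u_n\cdot\xi_n\le C$. By Lemma 3.3(1), $u_n\cdot\xi_n$ is bounded in $L^1_{\rm loc}(B)$ and $e_2\cdot Lw$ is a measure.

Let $t_n$ be the supremum of $\theta_n$ over $\{x\in B:u_{n,1}(x)<0\}$, or $t_n=\inf_B\theta_n$ if this set is empty. By (3.7), $u_{n,1}(\theta_n-t_n)\ge0$ on $B$. Therefore
$$q_n=(p_{n,1}-\kappa_nt_np_{n,2})\,e_1+w_{n,2}\,\xi_n\qquad\text{satisfies}\qquad u_n\cdot q_n\ge-|u_n\cdot\xi_n| .$$
We can write $q_n=S_nw_n+R_n$, with constant matrices $S_n\to I$ and a bounded sequence $R_n\in\mathcal P$. For large $n$, the operator $\tilde L_n=L_nS_n^{-1}$ belongs to $\mathcal L_{\lambda/2}$, and
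$$\int\zeta^4\tilde L_nq_n\cdot q_n=\int\zeta^4(g_n-u_n+\tilde L_nR_n)\cdot q_n\le C(\zeta)$$
for every $\zeta\in C_c^\infty(B)$. By Lemma 2.3, $q_n$ and hence $w_n$ are bounded in $H^2_{\rm loc}(B)$. It follows that $w_n\to w$ and $\theta_n\to\theta=(b_1+w_1/(1+m))/b$ locally uniformly, where $w_1=e_1\cdot w$. If $\theta$ is nonconstant, the claim applies. Otherwise $w_1$ is a polynomial on $B$, and Lemma 3.1 applies with $a=w_1e_1$ and $W=e_2$. □

**PROPOSITION 3.6** There is an integer $N=N(d,l,\lambda,\mathcal S)$ with the following property. Let $Q$ be a cube, $L\in\mathcal L_\lambda$, $\sigma\in\mathcal S$ and $p\in H^4(3Q,\mathbb R^l)$. Let $u\in L^2(3Q,\mathbb R^l)$ satisfy $u\in\partial\sigma(p)$ a.e., and set $g=Lp+u$. Then $Q$ has a partition into dyadic subcubes $Q'$ with $2^{-N}\le r_{Q'}/r_Q\le\frac12$ and
$$\sum_{Q'}|Q'|E(p,Q')^\gamma\le\frac14|Q|\big(E(p,Q)+\operatorname{osc}(g,Q)\big)^\gamma.\tag{3.8}$$

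*Proof.* The assertion is trivial if $\varepsilon=E(p,Q)+\operatorname{osc}(g,Q)$ vanishes. Suppose that it fails for every $N=n$. Replacing $p$ by $r_Q^{-4}p(x_Q+r_Q\,\cdot)$, where $x_Q$ is a corner of $Q$, we may assume that $Q=(0,1)^d$.

Let $P$ and $c$ attain the minima in $E$ and $\operatorname{osc}$ for the $n$th counterexample. Set
$$P_n=\frac P\varepsilon,\qquad w_n=\frac{p-P}\varepsilon,\qquad u_n=\frac{u-c+LP}\varepsilon,\qquad g_n=\frac{g-c}\varepsilon .$$
Since $LP$ is constant, the invariance of $\mathcal S$ gives (3.3). A subsequence is therefore a blow-up sequence. Let $Z$ be given by Lemma 3.4 or 3.5.

Since $4\gamma<1$, we can cover $Z$ by finitely many open balls with radii $\rho_i<\frac14$ and with $\sum\rho_i^{d-4\gamma}$ as small as we wish. For each ball, take the dyadic subcubes of $Q$ with side in $[\rho_i,2\rho_i)$ that meet it. Retain the maximal cubes among all those taken. By (3.1), their contribution to $\sum|Q'|E(w_n,Q')^\gamma$ is at most $C\sum\rho_i^{d-4\gamma}$, which we make less than $\frac18$.

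The rest of $Q$ is a finite union of dyadic cubes whose closure misses $Z$. Since $w$ is decaying on $V\setminus Z$, we can divide it into small dyadic cubes $Q'$ with $\overline{3Q'}\subset V\setminus Z$ and $\sum|Q'|E(w,Q')^\gamma<\frac18$. By uniform convergence, the same inequality holds for $w_n$ when $n$ is large. One fixed finite partition thus satisfies (3.8) for all large $n$ in the subsequence, a contradiction. □

## 4. Regularity of the optimal control

We first treat $\alpha=0$. In case (T), $\mathcal S$ is the tame family generated by $\sigma_0$. In case (P) it is the family of all support functions, so that $N$ is independent of $K$.

**LEMMA 4.1** In cases (T) and (P) there is $s_0\in(0,\beta/2]$, depending only on $N$ and $\beta$, such that
$$\|u_0(\cdot+h)-u_0\|\le C|h|^{s_0}\qquad\text{for }|h|\le1 .$$

*Proof.* Write $u=u_0$ and $p=p_0$. Fix a dyadic cube $Q_0$ of side $r\le1$ with $5Q_0\subset\omega$.

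*Step 1: freezing the coefficients.* For a dyadic cube $Q\subset Q_0$, let $L_Q$ be the principal part of $\Lambda\Lambda^*$ at its centre. Put $g_Q=L_Qp+u$ and $o(Q)=\operatorname{osc}(g_Q,Q)$. By (2.3), $g_Q=f+(L_Q-\Lambda\Lambda^*)p$. Lipschitz continuity of the leading coefficients, and Poincaré's inequality for the lower-order terms, give
$$|Q|\,o(Q)\le Cr_Q^\beta|Q|^{1/2}\|f\|_{H^\beta(3Q)}+Cr_Q|Q|^{1/2}\|p\|_{H^4(3Q)} .$$
The cubes $3Q$ of one size have bounded overlap. The Cauchy–Schwarz inequality and Lemma 2.2 therefore yield
$$\sum_{Q\subset Q_0,\ r_Q=2^{-i}r}|Q|\,o(Q)\le Cr^{-4}2^{-i\beta}.\tag{4.1}$$
Lemma 2.2 and the Sobolev inequality also give $E(p,Q_0)\le Cr^{-10}$.

*Step 2: iteration.* Let $\mathcal G_0=\{Q_0\}$. Obtain $\mathcal G_{k+1}$ by partitioning each $Q\in\mathcal G_k$ according to Proposition 3.6, with the operator $L_Q$. The cubes of $\mathcal G_k$ have sides between $2^{-kN}r$ and $2^{-k}r$. Set
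$$X_k=\sum_{Q\in\mathcal G_k}|Q|E(p,Q)^\gamma,\qquad Y_k=\sum_{Q\in\mathcal G_k}|Q|\,o(Q)^\gamma .$$
Summing (4.1) over $i\ge k$ and using Hölder's inequality, we get $Y_k\le Cr^{-2}2^{-k\beta\gamma}$. Moreover, $X_0\le Cr^{-2}$, and $X_{k+1}\le\frac14(X_k+Y_k)$ by (3.8). Hence
$$X_k+Y_k\le Cr^{-2}2^{-k\beta\gamma}.\tag{4.2}$$

*Step 3: approximation by step functions.* Fix a probability density $\phi\in C_c^\infty((0,1)^d)$, and let $\phi_Q$ be its rescaling to a probability density on $Q$. Set $\bar u_Q=\int\phi_Qu$, and let $v_k=\bar u_Q$ on each $Q\in\mathcal G_k$. Then $|v_k|\le R$, and $v_k\to u$ a.e. in $Q_0$.

Let $Q'\in\mathcal G_{k+1}$ lie in $Q\in\mathcal G_k$, and let $P$ attain $E(p,Q)$. Test the identity
$$u=g_Q-L_QP-L_Q(p-P)$$
with $\phi_{Q'}-\phi_Q$, which has mean zero. Since $r_{Q'}\ge2^{-N}r_Q$, we find
$$|\bar u_{Q'}-\bar u_Q|\le\min\big\{2R,\ C(E(p,Q)+o(Q))\big\}\le C\big(E(p,Q)+o(Q)\big)^\gamma .$$
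Thus $\|v_{k+1}-v_k\|_{L^1(Q_0)}\le C(X_k+Y_k)$. By (4.2),
$$\|u-v_k\|_{L^1(Q_0)}\le Cr^{-2}2^{-k\beta\gamma}.$$

*Step 4: summation.* Carry out this construction on every dyadic cube $Q_0$ of side $r=2^{-i}$ with $5Q_0\subset\omega$, and set $v_k=0$ elsewhere. There are at most $Cr^{-3}$ such cubes, and they cover $\tilde\Omega$ up to measure $Cr^\beta$. Choose $k=ni$ with $n=\lceil30/\beta\rceil$, so that $2^{-k\beta\gamma}\le r^6$. Then $\|u-v_k\|_{L^1(\mathbb R^d)}\le Cr^\beta$.

The function $v_k$ is constant on the cubes of a grid of width $r^{1+nN}$. Consequently,
$$\|u(\cdot+h)-u\|_{L^1}\le C\big(r^\beta+|h|\,r^{-1-nN}\big).$$
Take $r$ comparable to $|h|^{1/(2+nN)}$ and use $|u|\le R$. This proves the assertion with $s_0=\beta/(4+2nN)$. □

We can now prove the main result.

**THEOREM 4.2** Let $d\le3$, let Assumption 1.2 hold, and suppose that (T) or (P) is satisfied. Then there are $s>0$ and $C$ such that, for all $\alpha\in[0,1]$,
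$$\|u_\alpha\|_{H^s(\mathbb R^d)}\le C,\qquad\|u_\alpha-u_0\|\le C\alpha^s,\qquad\|y_\alpha-y_0\|\le C\alpha^{1/2+s}.$$
In case (T), $s$ depends only on $d$, $\beta$, $\Lambda$, $K$ and $j$. In case (P), $s$ depends only on $d$, $\beta$ and $\Lambda$, and $C$ depends on $K$ only through $R$.

*Proof.* We first derive an approximate source condition, in the sense of Hofmann (2006). For $\delta\in(0,1]$, restrict $u_0$ to $\{x\in\omega:\operatorname{dist}(x,\partial\omega)>2\delta\}$ and mollify at scale $\delta$. By Lemma 4.1 and Assumption 1.2, the result $\phi\in C_c^\infty(\omega,\mathbb R^l)$ satisfies
$$\|u_0-\phi\|\le C\delta^{s_0},\qquad\|\Lambda^*\phi\|\le C\delta^{-2}.$$
Let $\alpha>0$ and $e=u_0-u_\alpha$. Add the inequalities (2.2) for $\alpha$ and $0$, each tested with the other solution. Since $(\phi,e)=(\Lambda^*\phi,Te)$, this gives
$$\alpha\|e\|^2+\|Te\|^2\le\alpha(u_0,e)\le C\alpha\big(\delta^{s_0}\|e\|+\delta^{-2}\|Te\|\big).$$
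By Young's inequality, the left-hand side is at most $C(\alpha\delta^{2s_0}+\alpha^2\delta^{-4})$. The choice $\delta=\alpha^{1/5}$ yields
$$\|u_\alpha-u_0\|\le C\alpha^{s_0/5},\qquad\|y_\alpha-y_0\|\le C\alpha^{1/2+s_0/5}.\tag{4.3}$$

Next, $u_\alpha=\nabla\sigma_\alpha(p_\alpha)$ on $\tilde\Omega$. Theorem 2.1 and Assumption 1.2(1) therefore give
$$\|u_\alpha(\cdot+h)-u_\alpha\|\le C\big(|h|/\alpha+|h|^{\beta/2}\big)\qquad(|h|\le1).\tag{4.4}$$
Use (4.4) if $\alpha\ge|h|^{1/2}$, and use (4.3) with Lemma 4.1 otherwise. In both cases $\|u_\alpha(\cdot+h)-u_\alpha\|\le C|h|^{s_0/10}$. The theorem follows with $s=s_0/20$. The pair $(K,j)$ entered the constants only through $R$ and $N$. □

**REMARK 4.3** Assumption 1.2(3) cannot be weakened to $f\in L^\infty$. Indeed, for $\alpha=0$ and $j=0$, every admissible $u$ is optimal for $y_d=Tu$. Also, optimal controls can jump across hypersurfaces, so $s\ge\frac12$ is impossible in general.

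## 5. Semismooth Newton algorithm

Theorem 4.2 allows the control to be computed to a given accuracy in a number of steps that does not depend on $\alpha$. Fix $\varepsilon\in(0,1]$ and put $a=\max(\alpha,\varepsilon)$. Let the bounded linear operator $\tilde T$ and the function $\tilde y_d$ satisfy
$$\|T-\tilde T\|_{L^2\to L^2}+\|y_d-\tilde y_d\|\le\varepsilon^2.\tag{5.1}$$
For example, $\tilde T$ may be a finite element solution operator and $\tilde y_d$ a noisy target with no smoothness.

Following Hinze & Vierling (2012) and Wachsmuth (2025), we damp the Newton iteration by means of the dual functional
$$\Phi(z)=\frac12\|z-\tilde y_d\|^2+\int_{\tilde\Omega}\sigma_a(\tilde T^*z)\,dx .$$

**Algorithm 1** Damped semismooth Newton algorithm

1. Start from $z^0=0$ and $k=0$.
2. Put $u^k=\nabla\sigma_a(\tilde T^*z^k)$. Choose a measurable selection $G_k(x)$ of the Clarke Jacobian of $\nabla\sigma_a$ at $\tilde T^*z^k(x)$.
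3. Solve $(I+\tilde TG_k\tilde T^*)d^k=\tilde y_d-\tilde Tu^k-z^k$.
4. Let $z^{k+1}$ minimize $\Phi$ on the segment $[z^k,z^k+d^k]$, increase $k$, and return to 2.

For a polygon, $j=0$, exact data and full steps, this is the iteration of Kunisch & Lu (2013), written in the variable $z=\Lambda^*p$.

**COROLLARY 5.1** Under the hypotheses of Theorem 4.2 and (5.1),
$$\|u^k-u_\alpha\|\le C\varepsilon^s\qquad\text{for all }k\ge C\varepsilon^{-2}\log(2/\varepsilon).$$
The constant is independent of $\alpha\in[0,1]$, $\varepsilon$, $\tilde T$ and $\tilde y_d$. In case (P) it depends on $K$ only through $R$.

*Proof.* Theorem 4.2 gives $\|u_a-u_\alpha\|\le C\varepsilon^s$. Let $\tilde u$ solve Problem 1.1 with the data $a,\tilde T,\tilde y_d$. Adding the variational inequalities for $u_a$ and $\tilde u$, we obtain
$$a\|u_a-\tilde u\|\le\|T^*(y_d-Tu_a)-\tilde T^*(\tilde y_d-\tilde Tu_a)\|\le C\varepsilon^2 .$$

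The functional $\Phi$ is $1$-strongly convex. Its gradient is Lipschitz continuous with constant $\kappa=1+\|\tilde T\|^2/a\le C/\varepsilon$, and its minimizer $\tilde z$ satisfies $\tilde u=\nabla\sigma_a(\tilde T^*\tilde z)$. The self-adjoint operator in step 3 lies between $I$ and $\kappa I$. Comparison with the step length $1/\kappa$ therefore gives
$$\Phi(z^{k+1})\le\Phi(z^k)-\frac{\|\nabla\Phi(z^k)\|^2}{2\kappa^2}\le\Phi(z^k)-\frac{\Phi(z^k)-\Phi(\tilde z)}{\kappa^2}.$$
Since $\Phi(0)-\Phi(\tilde z)\le\frac12\|\nabla\Phi(0)\|^2\le C$, it follows that $\|u^k-\tilde u\|\le Ca^{-1}(1-\kappa^{-2})^{k/2}$. The three estimates together prove the assertion. □

The iteration count is crude, and we do not claim superlinear convergence uniformly in $\alpha$.

## 6. A counterexample with three controls

We finally show that convexity alone does not suffice when $l=3$. By adding zero components, the same example applies to every $l>3$.

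**THEOREM 6.1** Let $d\le3$, $l=3$, $\Lambda=-\Delta$ and $j=0$. There are a ball $\Omega$, a box $\tilde\Omega$, a compact convex set $K\subset\mathbb R^3$ and $y_d\in L^2(\Omega,\mathbb R^3)$, harmonic in $\tilde\Omega$, such that:

1. $u_0\notin H^s(B)$ for every $s>0$ and every ball $B\subset\tilde\Omega$;
2. $\|u_\alpha-u_0\|$ is not $O(\alpha^s)$ for any $s>0$;
3. if polytopes $K_m\subset K$ converge to $K$ in the Hausdorff metric, the $H^s$ norms of their optimal controls for $\alpha=0$ tend to infinity, for every $s>0$.

*Proof.* Let
$$\varrho(t)=\frac32+\frac14\sum_{n\ge1}n^{-2}\cos(2^nt).$$
This continuous function takes values in $[1,2]$. It belongs to no space $H^s$, $s>0$, on any interval. Otherwise a tail of the series, which has an arbitrarily short period, would be a periodic $H^s$ function, contrary to its Fourier coefficients.

On a short interval $[0,\tau]$, solve
$$q''''=\varrho\;q\times q',\qquad q(0)=e_1,\quad q'(0)=e_2,\quad q''(0)=e_3,\quad q'''(0)=0 .$$
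Set $v=-\varrho\,q\times q'$, and let $K$ be the convex hull of the compact set $v([0,\tau])$. For small $\tau$, Taylor's formula gives
$$v(t')\cdot q(t)=-\varrho(t')\det\big(q(t'),q'(t'),q(t)\big)=-\varrho(t')(t-t')^2\big(\tfrac12+O(\tau)\big)\le0=v(t)\cdot q(t).$$
Hence $v(t)$ maximizes $v\mapsto q(t)\cdot v$ over $K$.

Let $\tilde\Omega=(0,\tau)\times(0,1)^{d-1}$, and let $\Omega$ be a ball containing its closure. On $\tilde\Omega$ put $u(x)=v(x_1)$ and $p(x)=q(x_1)$. Extend $p$ to a function in $H^2(\Omega)\cap H^1_0(\Omega)$, and define $y_d=Tu-\Delta p$. Then (2.1) holds with $\alpha=0$, so $u=u_0$. Moreover,
$$\Lambda y_d=u+\Delta^2p=v+q''''=0\quad\text{in }\tilde\Omega,$$
so Assumption 1.2 holds with $\omega=\tilde\Omega$.

We have $\varrho(x_1)=|u_0(x)|/|q\times q'|(x_1)$, where the denominator is a positive $C^1$ function. This proves part 1.

If $\|u_\alpha-u_0\|=O(\alpha^s)$, then (4.4), which holds for every $K$, can be used with $\alpha=|h|^{1/2}$. It bounds $\|u_0(\cdot+h)-u_0\|$ by a positive power of $|h|$, contradicting part 1. This proves part 2.

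For part 3, comparison with $\operatorname{Proj}_{K_m}u_0$ shows that the optimal controls for $K_m$ form a minimizing sequence for the problem with $K$. They therefore converge weakly to $u_0$. A subsequence bounded in $H^s$ would again contradict part 1. □

Thus each polytope admits an estimate of the form (1.1). In the plane one estimate serves all polygons in a given disc, whereas in $\mathbb R^3$ no estimate serves all polytopes in a given ball.
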